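# Direct Proofs of the Martínez-Legaz–Sach Theorems on Q-Subdifferentials

Claude

*Autonomous unpublished manuscript*

We give short, self-contained proofs of the two theorems of Martínez-Legaz and Sach that link the Q-subdifferential with quasiconvexity. One states, in particular, that a lower semicontinuous function on a convex set is quasiconvex if it is Q-subdifferentiable on a dense subset and its level sets above the infimum have interior points. The other states that a Fréchet subgradient of a strictly quasiconvex function on $\mathbb R^n$ is a Q-subgradient, under local continuity assumptions on the function and on one positive Dini derivative that agrees with the subgradient. We prove the latter without Crouzeix's differentiability theorem, and we remove an upper semicontinuity hypothesis from it.

*Keywords:* Q-subdifferential, Greenberg-Pierskalla subdifferential, Dini derivative, quasiconvexity

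*2020 Mathematics Subject Classification:* Primary 26B25, Secondary 49J52

## 1. Introduction

The subdifferential of Greenberg and Pierskalla [4] describes the level sets of a function but not its rate of growth. Martínez-Legaz and Sach [6] therefore introduced the smaller Q-subdifferential and proved two theorems about it. Their main result [6, Theorem 3.8] deduces quasiconvexity from the existence of Q-subgradients at sufficiently many points. In the other direction, [6, Theorem 3.2] gives conditions under which a Fréchet subgradient of a strictly quasiconvex function is a Q-subgradient. Related criteria for quasiconvexity, in terms of normal cones and of another subdifferential, were later given by Aussel and Daniilidis [1] and by Daniilidis, Hadjisavvas and Martínez-Legaz [3].

Our purpose is to prove both theorems in full by simpler means.

The quasiconvexity criterion has three cases. In [6], the principal case is handled by constructing, for each point outside a level set, a half-space that separates the point from the set. The second case has its own proof, and the third is quoted from [5]. We need no separating construction. A point of a level set's convex hull at which a subgradient exists already lies in the level set, and all three cases follow from this in one paragraph.

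For the theorem on Fréchet subgradients, [6] passes to a value function of one variable and quotes its differentiability from Crouzeix [2, Proposition 5.1]. We instead verify the required inequality directly, by Rolle's argument inside a small ball and by radial projection outside it. The only compactness used is that of a segment and of a sphere. This also shows that the upper semicontinuity assumed in [6, Theorem 3.2(ii)] is unnecessary.

Several ingredients are not new. Lemma 2.4 is the standard averaging argument, whose two-point form occurs in the proof of [6, Proposition 3.5(ii)]. Contracting a ball towards a point is a familiar device, also used in [6]. Our proof of Theorem 3.2(i) is the one in [6], stated pointwise, and our minorant is a truncation of the value function of [2, 6]. The use of extrema to bound increments by Dini derivatives is classical (see [7]). Our comparisons are with the proofs printed in [6]. We have not been able to check the arguments in [1, 2, 3] against ours, and we use no result from those papers.

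Section 2 contains the definitions and two elementary lemmas. The theorems are proved in Section 3.

## 2. The Q-subdifferential: definitions and two lemmas

Throughout, $X$ is a real normed space with dual $X^*$, $f:X\to\bar{\mathbb R}=\mathbb R\cup\{\pm\infty\}$, and $x_0$ is a point at which $f$ is finite.

**Definition 2.1** ([6]). A functional $x^*\in X^*$ belongs to the *Q-subdifferential* $\partial^Qf(x_0)$ if there is a non-decreasing $\varphi:\mathbb R\to\bar{\mathbb R}$ with $\varphi(0)=0$, $\varphi'(0)=1$ and

$$f(x)\ge f(x_0)+\varphi(\langle x^*,x-x_0\rangle)\qquad\forall x\in X. \tag{2.1}$$

**Definition 2.2.** A functional $x^*\in X^*$ belongs to the *Greenberg-Pierskalla subdifferential* $\partial^{GP}f(x_0)$ if

$$\langle x^*,x-x_0\rangle\ge0\ \Rightarrow\ f(x)\ge f(x_0).$$

It belongs to the *Fréchet subdifferential* $\partial^Ff(x_0)$ if

$$f(x)\ge f(x_0)+\langle x^*,x-x_0\rangle+o(\|x-x_0\|)\qquad\text{as }x\to x_0.$$

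**Lemma 2.3.** $\partial^Qf(x_0)\subset\partial^{GP}f(x_0)\cap\partial^Ff(x_0)$.

*Proof.* In (2.1) we have $\varphi(t)\ge0$ for $t\ge0$, and $\varphi(t)=t+o(t)$ as $t\to0$. □

**Lemma 2.4.** *If $\partial^{GP}f(x_0)\ne\emptyset$ and $x_0$ is a convex combination of $x_1,\dots,x_k$, then $f(x_0)\le\max_{1\le i\le k} f(x_i)$.*

*Proof.* Take $x^*\in\partial^{GP}f(x_0)$. A convex combination of the numbers $\langle x^*,x_i-x_0\rangle$ is zero, so one of them is nonnegative. For that index, $f(x_i)\ge f(x_0)$. □

## 3. Quasiconvexity and Q-subdifferentiability

**Definition 3.1.** The function $f$ is *quasiconvex* if

$$f(z)\le\max\{f(x),f(y)\}$$

whenever $x\ne y$ and $z$ lies in the open segment $(x,y)$. It is *strictly quasiconvex* if the strict inequality holds for all such $x,y,z$. It is *semistrictly quasiconvex* if the strict inequality holds for all such $x,y,z$ with $f(x)\ne f(y)$.

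At a point $x$ where $f$ is finite, the upper Dini derivative in the direction $d$ is

$$f'_+(x;d)=\limsup_{\lambda\downarrow0}\frac{f(x+\lambda d)-f(x)}{\lambda}.$$

The following is [6, Theorem 3.2], with one hypothesis fewer in part (ii).

**Theorem 3.2.** *Let $x^*\in\partial^Ff(x_0)$.*

(i) *Suppose that $x^*\ne0$ and that $f$ is semistrictly quasiconvex and u.s.c. at every $x$ with $f(x)<f(x_0)$. Then $x^*\in\partial^{GP}f(x_0)$.*

(ii) *Suppose that $X=\mathbb R^n$ and that $f$ is strictly quasiconvex on $\mathbb R^n$ and continuous on a neighbourhood of $x_0$. Suppose also that, for some $d$, we have $f'_+(x_0;d)=\langle x^*,d\rangle>0$ and $f'_+(\cdot\,;d)$ is continuous at $x_0$. Then $x^*\in\partial^Qf(x_0)$.*

*Proof.* We may assume $x_0=0$ and $f(0)=0$. Write $\ell=\langle x^*,\cdot\rangle$. In both parts, $\ell\ne0$ and $f$ is semistrictly quasiconvex.

(i) If $f(x)<0$, then $0>f(\lambda x)\ge\lambda\ell(x)+o(\lambda)$ as $\lambda\downarrow0$, so $\ell(x)\le0$. If $f$ is also u.s.c. at $x$, the same applies to all points near $x$, and $\ell\neq0$ forces $\ell(x)<0$. Thus, in both parts,

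$$\ell(x)\ge0\ \text{ and }\ f\text{ u.s.c. at }x\quad\Rightarrow\quad f(x)\ge0. \tag{3.1}$$

This proves (i).

(ii) Rescale $d$ so that $\ell(d)=f'_+(0;d)=1$. The function

$$\varphi(t)=\min\bigl\{t,\ \inf\{f(x):\ell(x)\ge t\}\bigr\}$$

is non-decreasing and satisfies (2.1). Fix $\varepsilon\in(0,1)$, and let $\psi$ be the increasing function $\psi(t)=t-\varepsilon|t|$. We shall find $m>0$ such that

$$|t|<m\ \text{ and }\ \ell(x)\ge t\quad\Rightarrow\quad f(x)\ge\psi(t). \tag{3.2}$$

Then $t-\varepsilon|t|\le\varphi(t)\le t$ for $|t|<m$. Since $\varepsilon$ is arbitrary, this gives $\varphi(0)=0$ and $\varphi'(0)=1$, as required.

Take an open ball $W$ about $0$ on which $f$ is finite and continuous and $|f'_+(\cdot\,;d)-1|<\varepsilon$. Choose $r>0$ so that $x$ and $x-\ell(x)d$ lie in $W$ whenever $\|x\|\le r$.

*The case $\|x\|\le r$.* Put $s=\ell(x)$ and $y=x-sd$. Then $\ell(y)=0$, so $f(y)\ge0$ by (3.1). Since $[y,x]\subset W$, the function

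$$g(\tau)=f(y+\tau d)-\psi(\tau)$$

is continuous on the closed interval between $0$ and $s$. If $s>0$, its upper right Dini derivative is positive on $[0,s)$, so its maximum is attained at $s$. If $s<0$, that derivative is negative on $[s,0)$, so its minimum is attained at $0$. In either case, and trivially if $s=0$, we get $g(s)\ge g(0)=f(y)\ge0$. Hence $f(x)\ge\psi(s)\ge\psi(t)$ for every $t\le s$. This is (3.2), for any choice of $m$.

*The case $\|x\|>r$.* If $\|z\|=r$ and $\ell(z)\ge0$, then (3.1) and strict quasiconvexity give $0\le f(z/2)<\max\{f(z),0\}$, so $f(z)>0$. By continuity and compactness,

$$m:=\min_{\|z\|=r}\ \max\{f(z),-\ell(z)\}>0.$$

Now let $|t|<m$ and $\ell(x)\ge t$. The point $z=rx/\|x\|$ lies in $(0,x)$, so $\ell(z)>-m$. Therefore $m\le f(z)<\max\{f(x),0\}$, and $f(x)>m>t\ge\psi(t)$. This completes the proof of (3.2). □

The upper semicontinuity hypothesis disappears from [6, Corollary 3.3] as well.

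**Corollary 3.3.** *Let $f:\mathbb R^n\to\bar{\mathbb R}$ be strictly quasiconvex, and differentiable near $x_0$. If $f'$ is continuous at $x_0$ and $f'(x_0)\ne0$, then $\partial^Qf(x_0)=\{f'(x_0)\}$.*

*Proof.* We have $\partial^Ff(x_0)=\{f'(x_0)\}$. Apply Lemma 2.3, and Theorem 3.2(ii) with any $d$ such that $\langle f'(x_0),d\rangle>0$. □

We turn to the quasiconvexity criterion. Let $C\subset X$ be convex and let $f:C\to\mathbb R$, extended by $+\infty$ outside $C$. Write $S_\lambda=\{x\in C:f(x)\le\lambda\}$. Interiors are taken in $X$. The next statement comprises [6, Proposition 3.5, Remark 3.7 and Theorem 3.8].

**Theorem 3.4.** *Let $D$ be a subset of $C$ at each point of which $\partial^Qf$, or merely $\partial^{GP}f$, is nonempty. Then $f$ is quasiconvex on $C$ in each of the following cases:*

(i) *$f$ is l.s.c. on $C$, $D$ is dense in $C$, and $\operatorname{int}S_\lambda\ne\emptyset$ for every $\lambda>\inf_Cf$;*

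(ii) *$f$ is l.s.c. on $C$, and $D\cap(x,y)$ is dense in $(x,y)$ for all distinct $x,y\in C$;*

(iii) *$D=C$.*

*Proof.* Let $x,y\in C$ be distinct, $z\in(x,y)$ and $\lambda>\max\{f(x),f(y)\}$. It suffices to show that $f(z)\le\lambda$. By Lemmas 2.3 and 2.4,

$$f\le\lambda\quad\text{on }D\cap\operatorname{co}S_\lambda,$$

where $\operatorname{co}$ denotes the convex hull. In case (iii), $z$ belongs to this set. In the other two cases, by lower semicontinuity, we need only show that $z$ belongs to its closure. In case (ii) this holds because $(x,y)\subset\operatorname{co}S_\lambda$. In case (i), take an open ball $B\subset S_\lambda$. For $0<t<1$, the open set $(1-t)z+tB$ lies in $\operatorname{co}S_\lambda\subset C$, so it contains a point $u_t\in D$. Since $B$ is bounded, $u_t\to z$ as $t\downarrow0$. □

**Remark 3.5.** The assumption on interiors in case (i) cannot be omitted, even for the Q-subdifferential. On $C=\mathbb R^2$, set $f(\pm1,0)=0$ and $f(a,b)=1+|b|$ at all other points. This function is l.s.c., and it is not quasiconvex because $f(0,0)=1$. Nevertheless $(0,\operatorname{sgn}b)\in\partial^Qf(a,b)$ whenever $b\ne0$: in (2.1), take $\varphi(t)=t$ for $t>-|b|$ and $\varphi(t)=-\infty$ otherwise.

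## References

[1] D. Aussel, A. Daniilidis: Normal characterization of the main classes of quasiconvex functions, Set-Valued Analysis 8 (2000) 219–236.

[2] J. P. Crouzeix: Duality between direct and indirect utility functions: differentiability properties, Journal of Mathematical Economics 12 (1983) 149–165.

[3] A. Daniilidis, N. Hadjisavvas, J. E. Martínez-Legaz: An appropriate subdifferential for quasiconvex functions, SIAM Journal on Optimization 12 (2002) 407–420.

[4] H. J. Greenberg, W. P. Pierskalla: Quasi-conjugate functions and surrogate duality, Cahiers du Centre d'Études de Recherche Opérationnelle 15 (1973) 437–448.

[5] J. E. Martínez-Legaz: Quasiconvex duality theory by generalized conjugation methods, Optimization 19 (1988) 603–652.

[6] J. E. Martínez-Legaz, P. H. Sach: A new subdifferential in quasiconvex analysis, Journal of Convex Analysis 6 (1999) 1–11.

[7] S. Saks: Theory of the Integral, 2nd ed., Monografie Matematyczne 7, Warsaw, 1937.
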